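# Alternating-Tree Augmentation in Hypergraphs of Large Fixed Rank Is PLS-Complete Just Below Haxell's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haxell's matching theorem, and the bound of Asadpour, Feige and Saberi on the integrality gap for the Santa Claus problem, are proved by a local search on alternating trees. Asadpour, Feige and Saberi asked whether this search converges in polynomial time, and whether finding its local optima is PLS-complete. We study its augmentation step, which starts from a matching that misses one given player. We prove that, for every fixed $r\ge 301$ and $0<\varepsilon\le1$, finding a local optimum of this step is PLS-complete in $r$-uniform hypergraphs that satisfy Haxell's condition with $2r-3-\varepsilon$ in place of $2r-3$. With $2r-3+\varepsilon$ the problem is known to be solvable in polynomial time. We prove the same hardness for independent transversals with classes of size at least $2\Delta-1$, for every fixed maximum degree $\Delta\ge 300$. On the hard instances the search always succeeds. On some of them, with $n$ players, every pivot rule takes $2^{\Omega(n)}$ steps from the given matching. We do not determine the complexity under Haxell's exact condition.

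## 1 Introduction

Many allocation problems ask for one acceptable bundle per player, with no item used twice. Such a choice is a perfect matching in a *bipartite hypergraph*, in which each edge consists of one player and a set of items. The hypergraph $H$ is $r$-uniform if every edge has $r-1$ items. For a set $S$ of players, let $\tau(H_S)$ be the least number of items that meet all edges of the players in $S$. Haxell [12] proved that an $r$-uniform $H$ has a perfect matching if

$$\tau(H_S)>(2r-3)(|S|-1)\qquad\text{for every nonempty } S.$$

The same argument shows that a graph of maximum degree $\Delta$, partitioned into classes of size at least $2\Delta$, has an independent set meeting every class [13]. Such a set is called an *independent transversal*. The proof adds the players one at a time. To add a player it grows an alternating tree, and it measures progress by a lexicographic potential.

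Asadpour, Feige and Saberi [3] adapted this argument to the Santa Claus problem of Bansal and Sviridenko [4], and obtained an explicit constant bound on the integrality gap of the configuration LP. Their search takes at most $2^n$ steps for $n$ players, and they observed that it defines a problem in the class PLS [16]. They asked whether the search converges in polynomial time and whether finding a local optimum is PLS-complete. They raised these questions both for allocations and for hypergraphs that satisfy Haxell's condition.

Later work has given upper bounds. For the Santa Claus problem, modified searches run in quasi-polynomial time [19] and in polynomial time [2], and the ratio $4+\varepsilon$ is attained in polynomial time [8,9]. Topological arguments give better bounds on the integrality gap, without algorithms [14,5]. Annamalai [1] finds a perfect matching in polynomial time, for fixed $r$ and $\varepsilon>0$, when Haxell's condition holds with $2r-3+\varepsilon$. Graf and Haxell [10] find an independent transversal in polynomial time, for fixed $\Delta$, when the classes have size at least $2\Delta+1$. Both papers point out that only exponential upper bounds are known for the original search. We know of no earlier lower bound or completeness result for it.

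We consider the step that adds one player, which we call AUGMENT and define in Sect. 1.1. Its input includes a matching that covers all players but one. Its solutions are the local optima of the search: perfect matchings, and alternating trees to which no edge can be added. We call the latter *stuck*. Our main result is the following.

**Theorem 1.** *Fix $r\ge301$ and $0<\varepsilon\le1$. AUGMENT is PLS-complete for $r$-uniform bipartite hypergraphs with $\tau(H_S)\ge(2r-3-\varepsilon)|S|$ for every set $S$ of players. It remains so for those instances that have no stuck tree, on which every run ends in a perfect matching.*

Thus Annamalai's algorithm and Theorem 1 meet at Haxell's constant, from opposite sides. For graphs, one vertex per class below Haxell's bound is enough for hardness.

**Theorem 2.** *Fix $\Delta\ge300$. AUGMENT is PLS-complete for graphs of maximum degree $\Delta$ with classes of size at least $2\Delta-1$, even on instances that have no stuck tree.*

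The construction also gives unconditional lower bounds. They apply to every method that changes the edge of one player at a time while keeping the same players matched. We call such a change an *exchange*.

**Theorem 3.** *The following hold for the instances without stuck trees in either Theorem 1 or Theorem 2.*

*(a) For infinitely many $n$ there is an instance with $n$ players on which $2^{\Omega(n)}$ exchanges are needed, starting from the given matching, before the missing player can be added. Hence every pivot rule takes $2^{\Omega(n)}$ steps on it.*

*(b) It is PSPACE-hard to compute a perfect matching that can be obtained from the given matching by exchanges followed by one addition.*

As a consequence, the bound $2^n$ of [3] is tight up to the constant in the exponent, for the worst choice of pivots, on Santa Claus instances with a feasible configuration LP (Corollary 1).

The difficulty in the proof is that an alternating tree can easily obstruct itself. Every edge that it tries to add stays reserved and excludes all edges that meet it, so a wrong attempt can leave the tree stuck for a trivial reason. A reduction must prevent this for every matching, including those that no run would reach. We use two devices. A *gear train* turns one request of the missing player into exponentially many forced moves. These moves drive a circuit that iterates an arbitrary local search. Each gate of the circuit is represented twice, which keeps wrong attempts from spreading.

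Letting copies of a circuit take turns is a standard idea in PLS-hardness proofs [17,20]. Our last step, which pads the instances up to Haxell's condition, follows the constructions without independent transversals of Szabó and Tardos [21] and Haxell and Wdowinski [15]. Exchanges between independent transversals at or above the bound $2\Delta$ are studied in [6,7,11].

Two limits of the results should be stated. First, they concern the augmentation step: a stuck tree counts as a solution only if its matching covers every player except the given one. Second, the hard instances lie just outside Haxell's condition. The PLS question of [3] is therefore answered here for the search itself and for every multiplicative weakening of that condition, at large fixed rank, but not for the exact condition.

### 1.1 The Local Search

We treat hypergraphs and graphs together. An instance has *players*, each owning some *options*, and a symmetric *conflict* relation on the options. In a hypergraph the options are the edges, and two of them conflict if they share an item. In a graph the players are the classes, the options are the vertices, and adjacent vertices conflict. A *matching* is a set of pairwise non-conflicting options of distinct players. It is *perfect* if it covers all players.

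Fix a player $u_0$, the *root*. A *base matching* covers exactly the players other than $u_0$. An *exchange* passes between two base matchings that differ at one player. Given a base matching $M$, the *blockers* of an option are the options of $M$ that conflict with it.

For a sequence $T=(a_1,\dots,a_k)$ of options, possibly empty, let $A=\{a_1,\dots,a_k\}$ and let $B$ be the set of their blockers.

- The *players of $T$* are $u_0$ and the owners of the options in $B$.
- An option is *excluded* if it lies in $A\cup B$ or conflicts with a member of $A\cup B$.
- An option is *addable* if it belongs to a player of $T$ and is not excluded.
- $T$ is an *alternating tree* for $M$ if each $a_i$ is addable to $(a_1,\dots,a_{i-1})$ and has at least one blocker.
- An alternating tree is *stuck* if no option is addable to it.

A step of the search [12,3] picks an addable option $e$; a *pivot rule* decides which. If $e$ has a blocker, it is appended to $T$. If $e$ has no blocker and belongs to $u_0$, the search outputs $M+e$. Otherwise $e$ replaces the option of its owner in $M$. The replaced option blocked a unique $a_j$, and the options after $a_j$ are discarded. If $a_j$ has no blocker left, it is removed from $T$ and treated in the same way as $e$.

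Let $m_i$ be the number of blockers of $a_i$. Each step that does not finish decreases $(m_1,\dots,m_k,\infty)$ lexicographically. Hence the following problem is in PLS.

> **AUGMENT.** Given an instance, a root and a base matching $M_0$, find a perfect matching, or a base matching together with a stuck tree for it.

In Sect. 2 we construct instances whose base matchings encode the states of an arbitrary local search. In Sect. 3 we prove that they have no stuck trees and derive the three theorems.

## 2 Simulating a Local Search by Matchings

We reduce from the following problem, which is PLS-complete [16]. We are given a string $x_0\in\{0,1\}^\ell$ and circuits computing $N:\{0,1\}^\ell\to\{0,1\}^\ell$ and a nonnegative integer function $f$. The goal is to find $x$ with $f(N(x))\le f(x)$. By redefining $N(x)=x$ at such points, we may assume that the solutions are the fixed points of $N$, and that $f(N(x))>f(x)$ elsewhere. Choose $d\ge3$, polynomial in the input size, with $f(x)<2^{d-1}$ for all $x$.

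A *state* is a pair $(x,t)$, where $t$ is a nonnegative integer of $d+2$ bits. It is *valid* if $t\le2^{d+1}$ and either $t\le2f(x)$ or $N(x)=x$. The *successor* of a valid state is $(N(x),t+2)$. Three facts are immediate.

- (V1) The state $(x_0,0)$ is valid.
- (V2) If $(x,t)$ is valid and $t\le2^d$, then its successor is valid.
- (V3) If $(x,t)$ is valid and $t\ge2^d$, then $N(x)=x$.

We now construct an instance $G$. It has no conflicts other than those listed in (G1)–(G3) and (B1)–(B4) below.

### 2.1 The Gears

There are levels $i=0,\dots,d$. A level $i\ge1$ has an option $\langle i,k\rangle$ for every residue $k$ modulo 12. Level 0 has only the options with $k\in\{-1,0,1,2\}$. Each level has two players, one owning the options with even $k$ and the other those with odd $k$. The root has a single option $\rho$. All congruences are modulo 12 unless stated otherwise.

- (G1) If $k-l$ is odd, then $\langle i,k\rangle$ and $\langle i,l\rangle$ conflict unless $k-l\equiv\pm1$.
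- (G2) The options $\langle i,k\rangle$ and $\langle i+1,l\rangle$ conflict unless $l-2k$ is congruent to one of $-2,-1,\dots,3$.
- (G3) The option $\rho$ conflicts with $\langle0,-1\rangle$ and $\langle0,0\rangle$.

Let $M$ be a base matching. By (G1), its options at level $i$ have the form $\langle i,K_i-1\rangle$ and $\langle i,K_i\rangle$, and we may take $K_0\in\{0,1,2\}$. By (G2), every option $\langle i+1,l\rangle$ of $M$ has $l-2K_i$ congruent to one of $-2,-1,0,1$. So there is a unique way to choose the $K_i$ as *integers* with

$$K_{i+1}=2K_i+\delta_i,\qquad\delta_i\in\{-1,0,1\}.$$

We call $K=K_d$ the *position* of $M$. The recurrence gives

$$\bigl|K_i-K/2^{d-i}\bigr|<1\qquad(0\le i\le d).\tag{1}$$

### 2.2 The Banks

For each $\beta\in\mathbb Z_3$ take a circuit $\Gamma_\beta$ whose input is a state $(x,t)$ and whose output is $(N(x),\,t+2\bmod2^{d+2})$. It also computes the following on internal wires.

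- A *check bit*, equal to 1 exactly when $(x,t)$ is valid and $t\equiv2\beta\pmod6$.
- For each level $i$, four bits encoding the residue modulo 12 of $g_i(t)=\lfloor t/2^{d-i}\rfloor$.

The output wires of $\Gamma_\beta$ are identified with the input wires of $\Gamma_{\beta+1}$. By inserting gates that copy a wire, we arrange the following. Every gate has one or two inputs, and every input wire is read by some gate. Every output wire, check wire and residue wire is produced by its own gate and is read by no gate of the same circuit. No wire is read by more than two gates.

*Bank* $\beta$ has a list of players $C_1,\dots,C_L$, called *cells*, where $L$ may depend on $\beta$. Each cell has a set of wires, and owns some assignments to these wires as options, called its *rows*. The cells come in this order.

1. Two consecutive cells, called *twins*, for each gate of $\Gamma_\beta$, with the gates in topological order. Their wires are the inputs and the output of the gate. Their rows are the lines of its truth table.
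2. A *check cell*. It reads the check wire, and its only row gives that wire the value 1.
3. A *gauge* for each level $i$. It reads the four wires for $g_i$ and has one row for each of the 12 residues.

Every cell $C_j$ also owns a *blank* option $z_j$. In addition the bank has players $R_0,\dots,R_L$, called *relays*, where $R_j$ owns two options $\mathrm{on}_j$ and $\mathrm{off}_j$. We order the players of a bank as

$$R_0,\;C_1,\;R_1,\;\dots,\;C_L,\;R_L.$$

The conflicts are as follows.

- (B1) Rows of two different cells, in the same bank or not, conflict if they disagree on a common wire.
- (B2) For $1\le j\le L$, the option $\mathrm{on}_j$ conflicts with $z_j$ and $\mathrm{off}_{j-1}$, and every row of $C_j$ conflicts with $\mathrm{off}_{j-1}$.
- (B3) The row with residue $g$ of a gauge for level $i$ conflicts with $\langle i,k\rangle$ unless $k-g$ is congruent to one of $-3,\dots,3$.
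- (B4) If $k\equiv2\beta\pmod6$, then $\langle d,k\rangle$ conflicts with $\mathrm{off}_L$ of bank $\beta$. If $k\equiv2\beta+1\pmod6$, then $\langle d,k\rangle$ conflicts with $\mathrm{on}_0$ of bank $\beta-1$.

Rows and the options $\mathrm{on}_j$ are called *active*. Blanks and the options $\mathrm{off}_j$ are called *idle*. We use the same words for a player according to the option that it holds in $M$. By (B2), the active players of a bank form an initial segment of its order. The bank is *full* if all its players are active and *empty* if none is.

Options of the same player never conflict. A row has at most four wires, each lying in at most five other cells, and a cell has at most 12 rows. So a row conflicts with at most $240+12+1$ options. Every other option conflicts with fewer than 100. Hence $G$ is a graph of maximum degree at most 300, and it can be built in polynomial time.

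In the initial matching $M_0$, every level $i$ holds $\langle i,-1\rangle$ and $\langle i,0\rangle$. Bank 0 is full, with the rows obtained by evaluating $\Gamma_0$ on $(x_0,0)$. Banks 1 and 2 are empty. By (V1) and the list of conflicts, this is a base matching. Its position is 0.

### 2.3 The State of a Matching

Fix a base matching $M$ of position $K$. Let $t$ be the even number among $K-1$ and $K$, and define $\beta$ by $t\equiv2\beta\pmod6$.

**Lemma 1.** *Bank $\beta$ is full, and its rows are the evaluation of $\Gamma_\beta$ on a valid state $(x,t)$. If $K=t$, then bank $\beta+1$ is empty. If $K=t+1$, then bank $\beta-1$ is empty.*

*Proof.* Apply (B4) to the two options of $M$ at level $d$. The even one makes bank $\beta$ full. The odd one makes bank $\beta-2=\beta+1$ empty if $K=t$, and bank $\beta-1$ empty if $K=t+1$.

By (B1), the rows in bank $\beta$ are the evaluation of $\Gamma_\beta$ on some state $(x,t')$. Because of the check cell, this state is valid and $t'\equiv t\pmod6$. It remains to show that $t'=t$.

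We claim that $|K_i-g_i(t')|\le3$ for all $i$. For $i=0$, both numbers lie in $\{0,1,2\}$. If the claim holds for $i$, then $|K_{i+1}-g_{i+1}(t')|\le8$, because $g_{i+1}(t')-2g_i(t')\in\{0,1\}$. By (B3), $K_{i+1}-g_{i+1}(t')$ is congruent modulo 12 to a number in $[-3,3]$. Since $8+3<12$, it equals that number.

For $i=d$ we get $|K-t'|\le3$, and so $|t-t'|\le4$. As $t'\equiv t\pmod6$, it follows that $t'=t$. □

We call $(x,t)$ the *state of $M$*. The next lemma shows that the gauges do not obstruct the next move of any gear.

**Lemma 2.** *If $K-2\le t'\le K+1$, then each of $K_i-1$, $K_i$ and $K_i+1$ is within 3 of $g_i(t')$. Every row in $M$ of a gauge for level $i$ has the residue of $g_i(t')$ for some such $t'$.*

*Proof.* The first statement is clear for $i=d$. For $i<d$, inequality (1) gives $|K_i-t'/2^{d-i}|<2$. Hence $-1\le K_i-g_i(t')\le2$, which suffices.

For the second statement, the gauges of bank $\beta$ have $t'=t$. Suppose that a gauge of another bank is active. Then so are all gate cells and the check cell of that bank, so the bank holds the evaluation on a valid state $(x',t')$. If it is bank $\beta+1$, then $K=t+1$ by Lemma 1, and the wires shared with bank $\beta$ give $t'=t+2=K+1$. If it is bank $\beta-1$, then $K=t$, and the shared wires give $t'=t-2=K-2$. □

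**Lemma 3.** *If $M+\rho$ is a perfect matching, then $K>2^d$ and the state $(x,t)$ of $M$ satisfies $N(x)=x$.*

*Proof.* By (G3) we have $K_0=2$, and (1) gives $K>2^d$. Hence $t\ge2^d$, and (V3) applies. □

## 3 Hardness of the Augmentation Step

### 3.1 There Are No Stuck Trees

**Theorem 4.** *No base matching of $G$ has a stuck tree.*

*Proof.* Suppose that $T$ is a stuck tree for $M$, and keep the notation of Sect. 2.3. We use two observations repeatedly. An option that is excluded by a prefix of $T$ is excluded by every longer prefix. If exactly one option is addable to a prefix of $T$, then that option is the next one in $T$, and in particular it has a blocker.

*The gears.* The first option of $T$ is $\rho$. Since it has a blocker, $K_0\le1$. Put $w_i=\langle i,K_i+1\rangle$. We show by induction on $i$ that $T$ begins with $\rho,w_0,\dots,w_i$, and that $\langle i,K_i-1\rangle$ is a blocker of the option preceding $w_i$.

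If $K_0=1$, the only blocker of $\rho$ is $\langle0,0\rangle$, and its owner has just one other option, $w_0=\langle0,2\rangle$. If $K_0=0$, the blockers are $\langle0,-1\rangle$ and $\langle0,0\rangle$. The first of them excludes $\langle0,2\rangle$, which leaves $w_0=\langle0,1\rangle$. In both cases $w_0$ is the only addable option.

Now let $i<d$, and consider the prefix ending in $w_i$. The players that were present before $w_i$ was appended have no addable option. The option $w_i$ has no blocker at level $i$. It has none at level $i-1$ by the calculation below, applied one level earlier, and none among the gauges by Lemma 2. So its blockers lie at level $i+1$.

Both $\langle i,K_i+1\rangle$ and $\langle i,K_i-1\rangle$ are in $A\cup B$. By (G2), they exclude every $\langle i+1,l\rangle$ except those with $l\equiv2K_i$ or $l\equiv2K_i+1$. These two options conflict with none of $\langle i,K_i-1\rangle$, $\langle i,K_i\rangle$ and $\langle i,K_i+1\rangle$. There are three cases.

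- If $\delta_i=1$, then $w_i$ has no blocker, which is impossible.
- If $\delta_i=0$, the only blocker is $\langle i+1,2K_i-1\rangle$. Its owner has one addable option, $\langle i+1,2K_i+1\rangle=w_{i+1}$.
- If $\delta_i=-1$, the blockers are $\langle i+1,2K_i-2\rangle$ and $\langle i+1,2K_i-1\rangle$. The first excludes $\langle i+1,2K_i+1\rangle$ by (G1). The only addable option is $\langle i+1,2K_i\rangle=w_{i+1}$.

This completes the induction. All $\delta_i$ are at most 0, so $t\le K\le2^d$. By (V2), the successor of $(x,t)$ is valid.

Once $w_d$ has been appended, none of the gear players in the tree has an addable option. The only possible blocker of $w_d$ is the relay option given by (B4). We distinguish two cases.

*Case 1: $K=t$.* The blocker of $w_d=\langle d,t+1\rangle$ is $\mathrm{on}_0$ of bank $\beta-1$.

An idle option of this bank conflicts only with active options of later players of the bank, with one exception. The option $\mathrm{off}_L$ conflicts with $\langle d,k\rangle$ for $k\equiv t-2\pmod6$. The options of $M\cup A$ at level $d$ so far have $k\in\{t-1,t,t+1\}$, so none of them is of this kind.

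We claim that all options of $T$ after $w_d$ are idle options of bank $\beta-1$. This follows by induction. As long as it holds, each new player of the tree is an active player of this bank. If it is a relay, only its idle option remains. If it is a cell $C_j$, it entered the tree by blocking $\mathrm{off}_{j-1}\in A$, which excludes all its rows.

Let $X$ be the last player, in the order of the bank, that is a player of $T$, and let $e$ be its idle option. Since $X$ is active, $e\notin B$. Also $e\notin A$, because a blocker of $e$ would belong to a later player of the bank. Finally, $e$ conflicts with no member of $A\cup B$, since no later player is in the tree. So $e$ is addable, a contradiction.

*Case 2: $K=t+1$.* The blocker of $w_d=\langle d,t+2\rangle$ is $\mathrm{off}_L$ of bank $\beta+1$. In this case indices refer to bank $\beta+1$ unless we say otherwise. Let $X$ be its first idle player.

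Suppose that $\mathrm{off}_j$ has just entered $B$, as happens first for $j=L$. Then $\mathrm{on}_j$ is the only addable option. For $j=0$, note that $\mathrm{on}_0$ conflicts only with the options $\langle d,k\rangle$ with $k\equiv t+5\pmod6$, whereas those in $M\cup A$ have $k\in\{t,t+1,t+2\}$.

If $X=R_j$, then $\mathrm{on}_j$ has no blocker, which is impossible. If $X$ precedes $C_j$, then the blockers of $\mathrm{on}_j$ are $z_j$ and $\mathrm{off}_{j-1}$. The latter excludes all rows of $C_j$, and the argument repeats with $j-1$. We therefore reach an index $j$ with $X=C_j$. Let $T_0$ be the prefix of $T$ ending in $\mathrm{on}_j$. The only blocker of $\mathrm{on}_j$ is $z_j$, and $C_j$ is the only player of $T_0$ with addable options.

Let $\sigma$ be the assignment to the wires of banks $\beta$ and $\beta+1$ obtained by evaluating $\Gamma_\beta$ on $(x,t)$ and $\Gamma_{\beta+1}$ on its successor. The third bank is empty by Lemma 1, and the gate cells are in topological order. Hence every row in $M$ agrees with $\sigma$.

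Let $e$ be the row of $C_j$ that agrees with $\sigma$. It exists even if $C_j$ is the check cell, because the successor is valid and $t+2\equiv2(\beta+1)\pmod6$. Call the other rows of $C_j$ *wrong*.

The row $e$ has no blocker. Indeed, it agrees with all rows in $M$, the relay $R_{j-1}$ is active, and Lemma 2 applies with $t'=t+2$. By the same lemma, $e$ conflicts with none of the $w_i$, and so with no option of $T_0$. We show that the rest of $T$ cannot exclude it either.

**Claim.** *Every option of $T$ after $T_0$ is a wrong row of $C_j$ or an idle option other than $\mathrm{off}_{j-1}$. Its blockers are active options of banks $\beta$ and $\beta+1$.*

We prove the claim by induction. Let $a$ be the next option of $T$. It belongs to $C_j$, or to an active player of one of these two banks.

Suppose first that $a$ belongs to $C_j$. Then $a$ is a row, and it is wrong because it has a blocker. We must check that no gear option blocks it. If $C_j$ is the gauge for level $i$, then $a$ conflicts with neither $\langle i,K_i-1\rangle\in B$ nor $\langle i,K_i+1\rangle\in A$. The residues allowed by (B3) form an arc that omits five consecutive residues, so $a$ does not conflict with $\langle i,K_i\rangle$ either. Thus all blockers of $a$ are rows.

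Suppose next that $a$ is idle. It is not $\mathrm{off}_{j-1}$, which is excluded by $\mathrm{on}_j\in A$. It is not $\mathrm{off}_L$ of bank $\beta+1$, which is in $B$. Nor is it $\mathrm{off}_L$ of bank $\beta$, which is excluded by $\langle d,t\rangle\in B$. So its blockers come from (B2) and are active.

It remains to rule out that $a$ is a row of an active cell $C$. The row that $C$ holds in $M$ blocks an earlier option $a'$ of $T$. If $a'$ is idle, it is the off option of the relay preceding $C$, and it excludes $a$. So $a'$ is a wrong row of $C_j$, and it differs from $\sigma$ on a wire $p$ that $C$ and $C_j$ share.

We may take $p$ to be a wire that $C_j$ reads. Indeed, if $p$ is the output wire of $C_j$, then the only active cell containing $p$ is the twin of $C_j$, so $C$ is this twin. A row with a wrong output also has a wrong input, and we use that wire instead.

The gate that produces $p$ has two cells, and both are active. Let $C'$ be one of them that differs from $C$. Its row in $M$ agrees with $\sigma$ on $p$, so this row blocks $a'$ and lies in $B$. Since $a$ does not conflict with $a'$, it gives $p$ the same wrong value as $a'$. Hence $a$ conflicts with the row of $C'$ and is excluded. This proves the claim.

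Rows of the same cell do not conflict, and the only idle option that conflicts with $e$ is $\mathrm{off}_{j-1}$. So $e$ conflicts with no member of $A\cup B$. It is not in $B$ because $C_j$ holds its blank, and it is not in $A$ because it has no blocker. Thus $e$ is addable to $T$, a contradiction. □

By Theorem 4 and Lemma 3, every solution of AUGMENT on $G$ is a perfect matching, and it contains a fixed point of $N$.

### 3.2 Approaching Haxell's Condition

We now give every player many additional options that no base matching can use. For an integer $q\ge2$, a *pad* has variables $y_0,\dots,y_q$ and new players $D_0,\dots,D_q$, corresponding to the clauses

$$D_i=(\neg y_i\vee y_{i+1})\quad(0\le i<q),\qquad D_q=(\neg y_1\vee\dots\vee\neg y_q).$$

Each variable has positive and negative options, and each of its positive options conflicts with each of its negative options. The options of a variable conflict with nothing outside that variable. A clause player owns at least one option for each of its literals, and no other options. The positive options of $y_0$ are owned by a player of $G$, the *client* of the pad.

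Let $G'$ be obtained by giving each player of $G$, including the root, two pads of its own. We extend $M_0$ to $G'$ by letting each $D_i$ hold a negative option of $y_i$.

**Lemma 4.** *In a base matching or perfect matching of $G'$, the players of $G$ hold only options of $G$. No base matching of $G'$ has a stuck tree.*

*Proof.* If a client held a positive option of $y_0$, then $D_0$ would hold a positive option of $y_1$. Then $D_1$ would hold a positive option of $y_2$, and so on up to $y_q$. This leaves no option for $D_q$, which proves the first statement.

It follows that options of $G$ are blocked only by options of $G$, and that new options are blocked only by options of clause players. Let $T$ be an alternating tree in $G'$, and delete its new options. What remains is an alternating tree in $G$, whose players are exactly the players of $G$ in $T$. By Theorem 4 it has an addable option. That option conflicts with no new option, so it is addable to $T$. □

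*Proof of Theorem 1.* Let $s=r-1\ge300$. To realize $G$ as a hypergraph, create one item for each pair of conflicting options and put it in both. Then add private items until each option has $s$ items.

Realize each variable of a pad by its own $s\times s$ grid of items. The positive options are the $s$ horizontal lines. The negative options are all sets with exactly one item from each horizontal line. A player owns all options of each of its literals. Take $q=\lceil s/\varepsilon\rceil+1$. For fixed $r$, the resulting hypergraph $H$ has polynomial size.

By Lemmas 3 and 4, $H$ has no stuck tree, and every perfect matching of $H$ yields a fixed point of $N$. It remains to bound $\tau(H_S)$.

Meeting all positive options of a variable takes $s$ items. A set that meets all negative options must contain a whole horizontal line, so this also takes $s$ items. Meeting both kinds takes $2s-1$ items. The grids are disjoint. Hence $\tau(H_S)$ is at least the total of the following credits to the players of $S$.

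- For each variable, credit $s$ to the owner of its positive options, if that player is in $S$.
- For each variable $y_i$, credit $s-1$ to $D_i$ if $D_i\in S$. Otherwise credit $s-1$ to $D_q$, provided that $i\ge1$ and $D_q\in S$.

A player of $G$ in $S$ receives $2s$, and a player $D_i\in S$ with $i<q$ receives $2s-1$. A player $D_q\in S$ receives $(s-1)(1+h)$, where $h$ is the number of players among $D_1,\dots,D_{q-1}$ that are outside $S$. If $h\ge2$, this is at least $2s-1$. If $h\le1$, it falls short of $2s-1$ by at most $s$, and $S$ contains at least $q-1$ players of this pad. Therefore

$$\tau(H_S)\ge\Bigl(2s-1-\frac{s}{q-1}\Bigr)|S|\ge(2r-3-\varepsilon)|S|.\qquad\square$$

*Proof of Theorem 2.* Take $q=\Delta$, and realize each variable as a copy of $K_{\Delta,\Delta}$ whose sides are its positive and negative options. The positive side of $y_{i+1}$ goes to $D_i$, and the positive side of $y_0$ goes to the client. The negative sides of $y_0$ and $y_q$ go to $D_0$ and $D_q$, respectively. For $1\le i<q$, one negative option of $y_i$ goes to $D_q$, and the other $\Delta-1$ go to $D_i$.

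Every clause player then has at least $2\Delta-1$ options, and every player of $G$ has at least $2\Delta$. The maximum degree is $\Delta$. Lemmas 3 and 4 complete the proof. □

### 3.3 The Length of a Run

**Lemma 5.** *An exchange in $G$ changes the position by at most 1. The states before and after it are equal, or one is the successor of the other.*

*Proof.* Let $K_i$ and $K_i'$ belong to the two matchings. At every level the matchings have an option in common, so $K_i'-K_i$ is congruent modulo 12 to $-1$, $0$ or $1$. In particular $|K_0'-K_0|\le1$. If $|K_i'-K_i|\le1$, the recurrence gives $|K_{i+1}'-K_{i+1}|\le4$, and the congruence improves this to 1. This proves the first statement.

Suppose that the two states have the same $t$. Then the same bank is full in both matchings. Each input wire of that bank lies in two twins, at least one of which keeps its row, so the states are equal.

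Otherwise the two values of $t$ differ by 2, and the exchange took place at level $d$. The banks are then unchanged, and the two states are held by consecutive full banks. The shared wires make one state the successor of the other. □

*Proof of Theorem 3.* By Lemma 4, an exchange in $G'$ either leaves the options of $G$ unchanged or is an exchange in $G$.

For (a), let $\ell=1$, let $N$ be the identity and let $f=0$, with $d$ arbitrary. The circuits $\Gamma_\beta$ need only $O(d)$ gates. In particular, $g_{i+1}(t)\bmod12$ is computed from $g_i(t)\bmod12$ and one bit of $t$ by a constant number of gates. So $G'$ has $n=O(d)$ players, where the constant depends on $r$ and $\varepsilon$, or on $\Delta$.

The position starts at 0. By Lemma 3 it must exceed $2^d$ before the root can be added, so by Lemma 5 more than $2^d$ exchanges are needed. One step of the search makes at most $n$ exchanges. Every run from $M_0$ therefore has at least $2^d/n=2^{\Omega(n)}$ steps.

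For (b), let $N^*(x)$ be the fixed point reached from $x$ by iterating $N$. Computing $N^*(x_0)$ from $N$, $f$ and $x_0$ is PSPACE-hard [18]. By Lemma 5, exchanges preserve the value $N^*(x)$ for the state $(x,t)$ of the matching. By Lemma 3, a perfect matching reached from $M_0$ therefore has $x=N^*(x_0)$. □

Finally we return to the Santa Claus problem. The algorithm of [3] starts from a solution of the configuration LP with target value 1. Its hypergraph has an edge for each fat item that the solution uses. It also has an edge for each minimal subset of value at least $1/5$ of each thin set that the solution uses.

**Corollary 1.** *For infinitely many $n$ there are a Santa Claus instance with $n$ players and a feasible solution of its configuration LP on which the algorithm of [3], started from the empty matching, takes $2^{\Omega(n)}$ steps for some choice of pivots.*

*Proof.* Take a hypergraph $H$ from Theorem 3(a), with edge set $\mathcal E$ and $s$ items per edge. Add $4s$ new items for each edge, to form a set of $5s$ items. Give all these items value $1/(5s)$, and let each player want the items in the sets formed from its edges. Each player also gets a private item of value 1.

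Give LP weight $1/|\mathcal E|$ to each of these sets, and put the remaining weight of each player on its private item. This is a feasible solution, and the hypergraph that [3] builds from it contains $H$. The algorithm may first pick the edges of $M_0$ one at a time, and then pick only edges of $H$. Theorem 3(a) applies to this run. □

## 4 Open Directions

The results above leave several questions.

1. *The exact condition.* Our instances satisfy Haxell's condition only up to a factor arbitrarily close to 1. Under the exact condition on $\tau$, can a perfect matching be found in polynomial time?
2. *Free choice of the matching.* We require a stuck tree to belong to a base matching for the given root. Does the problem remain PLS-complete if a stuck tree for any matching and any unmatched root is accepted?
3. *Small rank.* We have not tried to reduce the constants 300 and 301. Is AUGMENT already PLS-complete for 3-uniform hypergraphs?
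4. *Allocations.* Corollary 1 relies on bad pivots. For which thresholds can a feasible configuration LP force every pivot rule to take exponentially many steps?
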